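# On Fast and Local Algorithms for Maximal Subarrays in Partial Orders, with Applications in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem PSUB$(k)$.

> Given a finite partial order with a weight on each element, find a $k$-monotone function whose ones have maximum total weight.

On a total order, PSUB$(2k)$ asks for $k$ disjoint subarrays of maximum sum. We show that on every partial order the problem reduces to one minimum cost flow computation whose size does not depend on $k$.

Our main result concerns the Boolean cube. Given query access to any $c:\{0,1\}^n\to\{0,1\}$, we evaluate a $k$-monotone function whose disagreement with $c$ is within $\varepsilon$ of the minimum, in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$ per point, *for every $k$*. For small constant $\varepsilon$, we prove that $2^{\Omega(\sqrt n)}$ queries are necessary for every $k\le\sqrt n$. The algorithm also estimates the distance to $k$-monotonicity, where earlier bounds had $k\sqrt n$ in the exponent. Finally, we learn $k$-monotone functions properly and agnostically from uniform examples in time $2^{\tilde O(k\sqrt n/\varepsilon)}$. This exponent is optimal up to logarithmic factors.

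## 1 Introduction

Let $P$ be a partial order with $N$ elements, and let $k\ge1$. A function $g:P\to\{0,1\}$ is *$k$-monotone* if there is no chain $v_1\prec\dots\prec v_{k+1}$ on which it takes the values $1,0,1,0,\dots$ (see [8]). Our subject is the following problem PSUB$(k)$.

> Given weights $w(v)$, $v\in P$, find a $k$-monotone function $g$ for which $\sum_v w(v)g(v)$ is maximum.

A function is $2k$-monotone exactly if its ones form at most $k$ blocks on every chain. On a total order, PSUB$(2k)$ is therefore the problem SUB$(k,N)$ of finding $k$ maximal subarrays. Birkendorf [4] solved it in time $O(kN)$ in order to learn unions of $k$ intervals agnostically. If $w(v)$ is the number of positive minus the number of negative examples at $v$, an optimal solution has minimum disagreement with the sample. For arrays, the factor $k$ was later removed [3].

These algorithms need a linear order. In [4], even a pixel matrix is treated one row at a time. The hypothesis class, however, is of interest in every dimension. On $\{0,1\}^n$, for instance, the $(2^{t+1}-1)$-monotone functions are those computable by circuits with $t$ negations [22]. We ask whether disagreement can be minimized on such domains, and whether one has to pay for $k$.

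Throughout, $\tilde O$ hides powers of $\log(n/\varepsilon)$, and $\mathrm{opt}_k$ is the least error of a $k$-monotone function under the uniform distribution.

In Section 2, we describe the convex hull of the $k$-monotone functions and derive the algorithm FLOW. It solves PSUB$(k)$ exactly, in almost linear time for all $k$. The standard reduction to a minimum cut [17] needs $k$ copies of $P$.[^1]

In Section 3, we develop the algorithm LOCAL, which computes single values of a nearly optimal solution without reading the whole input. This is the central step.

Section 4 contains three applications.

- We minimize disagreement in almost linear time for pixel matrices and for samples in any fixed dimension.
- With membership queries on $\{0,1\}^n$, we evaluate a $k$-monotone hypothesis of error at most $\mathrm{opt}_k+\varepsilon$ in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$. In particular we estimate $\mathrm{opt}_k$, which is the task of *tolerant testing*. The tolerant testers of [8, 16] need $2^{\tilde O(k\sqrt n/\varepsilon^2)}$ values of the target, so for $k$ of order $\sqrt n$ they save nothing over the truth table. A bound independent of $k$ was known for non-tolerant testing [8].
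- From uniform random examples, we learn a $k$-monotone hypothesis of error at most $\mathrm{opt}_k+\varepsilon$ in time $2^{\tilde O(k\sqrt n/\varepsilon)}$. The learners of [6, 16] are improper. For $k=1$, proper learning is due to Lange, Rubinfeld and Vasilyan [20], and its agnostic version to Lange and Vasilyan [21]. For $k\ge2$, we know of no earlier proper learner running in time $2^{o(n)}$.

In Section 5, we show that evaluating such a hypothesis locally requires $2^{\Omega(\sqrt n)}$ queries, even adaptive ones. For small constant $\varepsilon$, local minimization of disagreement thus has complexity $2^{\tilde\Theta(\sqrt n)}$ in the whole range $1\le k\le\sqrt n$.

[^1]: Section 2 follows a classical pattern. Frank [12] treats unions of antichains by minimum cost flows. Inequalities with alternating signs describe the case $k=2$ [15] and the case of a total order [7].

## 2 The Algorithm FLOW

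We start from a known description (cf. [6, 8]):

$$g\text{ is $k$-monotone}\iff g=H\bmod 2\ \text{ for a monotone } H:P\to\{0,\dots,k\}.\tag{1}$$

Indeed, on a chain with values $1,0,1,\dots$, such an $H$ is positive and strictly increasing. Conversely, let $H(v)$ be the greatest length of such a chain among the elements $u\preceq v$. Then $H(v)$ has the parity of $g(v)$, since otherwise $v$ could be appended to the chain.

To remove the parity from (1), we split $H$ into two halves. A pair $(a,b)$ of real functions on $P$ is *feasible* if both are monotone and

$$0\le b\le a\le b+1,\qquad a\le\lceil k/2\rceil,\qquad b\le\lfloor k/2\rfloor .$$

Let $K_k$ be the convex set of all differences $a-b$ of feasible pairs. For a chain $C=(v_1\prec\dots\prec v_l)$, put

$$\sigma_C(f,f')=f(v_1)-f'(v_2)+f(v_3)-f'(v_4)+\cdots,\qquad \sigma_C(f)=\sigma_C(f,f).$$

The empty chain has value $0$. We call $C$ *admissible* if $l\not\equiv k \pmod 2$.

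**Lemma 1.**

1. *The $k$-monotone functions are the differences of the integer feasible pairs.*
2. *For a feasible pair $(a,b)$ and $\theta\in[0,1)$, the function $g_\theta=\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor$ is $k$-monotone. Its average over $\theta$ is $a-b$.*
3. *If $f\in K_k$ and $C$ is admissible, then $\sigma_C(f)\le\lfloor k/2\rfloor$.*

**Proof:** For Part 1, use (1) with $a=\lceil H/2\rceil$ and $b=\lfloor H/2\rfloor$, and conversely with $H=a+b$. In Part 2, the rounded pair is again feasible, and $\int_0^1\lfloor y+\theta\rfloor\,d\theta=y$ for every real $y$.

For Part 3, let $f=a-b$. Then $f\le a$, and for $u\prec v$ we have

$$f(v)-f(u)\le a(v)-a(u),\qquad f(u)-f(v)\le b(v)-b(u).$$

If $l$ is odd, then $k$ is even and
$$\sigma_C(f)=f(v_1)+\sum_i\bigl(f(v_{2i+1})-f(v_{2i})\bigr)\le a(v_l)\le k/2 .$$
If $l>0$ is even, then
$$\sigma_C(f)=\sum_i\bigl(f(v_{2i-1})-f(v_{2i})\bigr)\le b(v_l)\le\lfloor k/2\rfloor .\qquad ■$$

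The next lemma is a converse of Part 3. It is important later that the values at $v$ depend only on elements below $v$.

**Lemma 2.** *Let $p:P\to[0,1]$, and let $p^-\le p\le p^+$ be real functions with $\sigma_C(p^-,p^+)\le\lfloor k/2\rfloor$ for all admissible $C$. Define*

$$a(v)=\max\Bigl\{0,\ \max_{|C|\text{ odd}}\sigma_C(p^-,p^+)\Bigr\},\qquad b(v)=\max_{|C|\text{ even}}\sigma_C(p^-,p^+),$$

*where $C$ ranges over the chains in $\{u:u\preceq v\}$, including the empty chain. Then $(a,b)$ is feasible and $p^-\le a-b\le p^+$.*

**Proof:** Both functions are monotone and nonnegative. Deleting the last element of a nonempty even chain does not decrease its value, because $p^+\ge0$. Hence $b\le a$. Deleting the last element of an odd chain decreases its value by at most $1$, because $p^-\le1$. Hence $a\le b+1$.

The hypothesis gives $a\le k/2$ for even $k$, and $b\le\lfloor k/2\rfloor$ for odd $k$. In each case the other upper bound follows from $b\le a\le b+1$.

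Now take a chain in $\{u:u\preceq v\}$. Append $v$ if it is absent, and delete it otherwise. An even chain becomes odd and gains $p^-(v)$ or $p^+(v)$, so $a(v)\ge b(v)+p^-(v)$. An odd chain becomes even and loses $p^+(v)$ or $p^-(v)$. Together with $b(v)+p^+(v)\ge0$, this gives $a(v)\le b(v)+p^+(v)$. ■

Taking $p^-=p^+=p$, we obtain

**Corollary 3.** *The convex hull of the $k$-monotone functions is $K_k$. It consists of all $f:P\to[0,1]$ with $\sigma_C(f)\le\lfloor k/2\rfloor$ for every admissible chain $C$.*

Suppose that $P$ is the reachability order of an acyclic graph with $E$ arcs. We may assume $k\le N$. The algorithm FLOW maximizes $\sum_v w(v)(a(v)-b(v))$ over all feasible pairs.

Introduce a node for each of the $2N$ variables, and a root whose value is fixed at $0$. Monotonicity need only be imposed along arcs. Thus there are $O(N+E)$ constraints, each of the form $\pi(j)-\pi(i)\le c_{ij}$ with an integer $0\le c_{ij}\le N$.

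The dual program is an uncapacitated minimum cost flow problem. It has an arc $(i,j)$ of cost $c_{ij}$ for each constraint, and demands $w(v)$ and $-w(v)$ at the nodes of $a(v)$ and $b(v)$. An optimal flow exists because the primal is feasible and bounded. Some optimal flow carries at most $\sum_v|w(v)|$ on each arc, so this capacity may be used in computing one.

Given an optimal flow, let $\pi$ be the distances from the root in the uncapacitated residual network. They are integers and satisfy all constraints, with equality on the arcs that carry flow. By complementary slackness they form an optimal pair, and by Lemma 1 its difference solves PSUB$(k)$.

For polynomially bounded integer data, minimum cost flows and shortest paths with negative lengths can be computed in almost linear time with high probability [9]. This proves

**Theorem 4.** *For integer weights of absolute value $N^{O(1)}$ and every $k$, FLOW solves PSUB$(k)$ in time $(N+E)^{1+o(1)}$ with high probability.*

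## 3 Localizing the Computation

When $N=2^n$, even linear time is too much. A *local algorithm* has oracle access to its input and to a random seed. It is asked for one value of the output at a time, and it keeps no memory between requests. Input and seed therefore determine a single output function.

In this section the input is a function $p:P\to[0,1]$, and we look for a nearest function in $K_k$. For Boolean $p$, this is PSUB$(k)$ with $w=2p-1$. Inner products and norms refer to the uniform distribution on $P$.

Let $h$ be the size of a longest chain, and let $\Gamma$ bound the number of chains containing any one element. We assume that these chains can be listed in time $\mathrm{poly}(\Gamma,\log N)$. Arithmetic operations and calls of $p$ count as single steps.

Lemma 2 turns the task into a covering problem. Each element $v$ has two *resources*: $(v,\downarrow)$ for lowering its value and $(v,\uparrow)$ for raising it. A chain $C$ uses $(v_i,\downarrow)$ for odd $i$ and $(v_i,\uparrow)$ for even $i$. If $C$ is admissible, the amounts spent on its resources must cover its *excess*

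$$e(C)=\sigma_C(p)-\lfloor k/2\rfloor\le h .$$

General distributed algorithms for covering programs [18] use at least $\log\Gamma$ rounds here. Their direct local simulation costs $\Gamma^{\Omega(\log\Gamma)}$, which is useless on the cube.

We use instead the multiplicative prices of Garg and Könemann [13], arranged in rounds as by Fleischer [11]. Within such a round, prices are normally raised one constraint after another. We replace this sequential process by *one* maximal independent set, by offering each price level of a resource as a separate item. Then only about $\log h$ rounds are needed. (For bipartite matching, an auction based on maximal matchings appears in [1].)

Fix $\delta,\eta\in(0,1]$ and put

$$\Lambda=\lfloor\log_{1+\delta}(h/\eta)\rfloor+1,\qquad T=\lceil\Lambda/\delta\rceil,\qquad B=T+\Lambda\le(1+\delta)T .$$

Every resource has *slots* $0,1,\dots,B$, and slot $j$ has price $(1+\delta)^j$. A *bid* consists of a nonempty admissible chain $C$ and one slot of each resource used by $C$. Its price is the sum of the prices of these slots. The algorithm is shown in Fig. 1. We first analyze it as a global procedure.

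```
(* PHASE 1: Allocation of Slots *)
declare all slots free;
for i = 1 to T do
    α_i ← (1+δ)^i / η;
    call a bid for C active if its slots are free
        and its price is at most α_i · e(C);
    accept a maximal set of active bids, no two sharing a slot;
    declare the slots of the accepted bids taken;
    foreach resource u do x_i(u) ← price of the cheapest free slot of u; od;
od;
(* PHASE 2: Construction of a Solution and a Certificate *)
x ← (1/T) · Σ_i x_i / α_i;
p⁻(v) ← p(v) − x(v,↓);   p⁺(v) ← p(v) + x(v,↑);
(a,b) ← the pair defined in Lemma 2;
φ(v) ← (number of taken slots of (v,↓) − number of taken slots of (v,↑)) / B;
output a, b, φ.
```

**Fig. 1.** The algorithm LOCAL.

Slot $B$ costs more than $\alpha_Th$ and is never taken. Hence $x_i$ is well defined and $|\varphi|\le1$.

**Lemma 5.** *Whichever maximal sets are accepted, $(a,b)$ is feasible, and every $g\in K_k$ satisfies*

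$$\|a-b-p\|_1\le(1+\delta)^2\langle\varphi,\,p-g\rangle+2\eta .\tag{2}$$

**Proof:** Let $C$ be a nonempty admissible chain. Consider its bid on the cheapest slots that are free after round $i$. If its price were at most $\alpha_ie(C)$, it would have been active and disjoint from all accepted bids, contrary to maximality.

So $x_i/\alpha_i$ sums to at least $e(C)$ over the resources of $C$, and so does the average $x$. This says that $\sigma_C(p^-,p^+)\le\lfloor k/2\rfloor$. By Lemma 2, the pair $(a,b)$ is feasible and

$$N\|a-b-p\|_1\le\sum_u x(u).$$

Let $F_j$ be the total excess of the bids accepted in round $j$, and let $F=\sum_jF_j$. If slot $s$ is the cheapest free slot of a resource, then all lower slots are taken, and
$$(1+\delta)^s=1+\delta\sum_{j<s}(1+\delta)^j .$$
The slots taken in round $j$ have total price at most $\alpha_jF_j$. Therefore

$$\sum_ux_i(u)\le2N+\delta\sum_{j\le i}\alpha_jF_j .$$

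We divide by $\alpha_i$ and average over $i$. Since $\sum_i1/\alpha_i\le\eta/\delta\le\eta T$ and $\delta\sum_{i\ge j}\alpha_j/\alpha_i\le1+\delta$, this yields

$$\sum_ux(u)\le2\eta N+(1+\delta)\frac FT\le2\eta N+(1+\delta)^2\frac FB .$$

Finally, each taken slot belongs to exactly one accepted bid. By Part 3 of Lemma 1,

$$N\langle\varphi,p-g\rangle=\frac1B\sum_{\text{accepted bids}}\bigl(\sigma_C(p)-\sigma_C(g)\bigr)\ge\frac FB .$$

Combining these bounds gives (2). ■

To run the algorithm locally, we use the following theorem of Ghaffari [14], which is also the basic tool in [20, 21].

> There is a local algorithm which, given access to the adjacency lists of a graph with $V$ vertices and degree at most $\Delta$, decides membership in a set of vertices in time $\mathrm{poly}(\Delta,\log(V/\beta))$. With probability at least $1-\beta$, this set is a maximal independent set.

The seed may be taken to have length $\mathrm{poly}(\Delta,\log(V/\beta))$ as well. Indeed, correctness at a vertex is decided by the runs at that vertex and its neighbours. These read only that many random bits, so bounded independence and a union bound suffice.

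We compose the rounds recursively, as in [23], with an independent seed for each. The vertices of the graph $G_i$ are all bids. Two bids are adjacent if both are active in round $i$ and they share a slot. A bid is accepted if it is active and lies in the independent set computed for $G_i$.

A bid shares slots with at most $\Delta=h\Gamma(B+1)^h$ bids, and these can be listed. To decide whether it is active, we read at most $h$ values of $p$ and ask whether one of those bids was accepted earlier. One question about round $i$ thus reduces to $\mathrm{poly}(\Delta,T,\log(N/\beta))$ steps and questions about earlier rounds.

The graph $G_i$ does not depend on the seed of round $i$. We allow each round a failure probability of $\beta/T$. Finally, $a(v)$, $b(v)$ and $\varphi(v)$ are determined by the slots of at most $\Gamma$ elements and the values of at most $2\Gamma$ chains. Since $B+1\le3T$, we have proved

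**Theorem 6.** *For every $k$, LOCAL evaluates $a$, $b$ and $\varphi:P\to[-1,1]$ at any element in time*

$$\bigl(\Gamma\,(3T)^h\log(2N/\beta)\bigr)^{O(T)},\qquad T=O\bigl(\delta^{-2}\log(2h/\eta)\bigr).$$

*With probability at least $1-\beta$, the pair $(a,b)$ is feasible and (2) holds for all $g\in K_k$. In particular,*
$$\|a-b-p\|_1\le(1+\delta)^2\min_{g\in K_k}\|g-p\|_1+2\eta .$$

## 4 Applications in Agnostic Learning

Our first application is geometric. Let a sample of $N$ points in $\mathbf R^d$ be ordered coordinatewise, with $d$ fixed. This order is induced by an acyclic graph with $O(N\log^dN)$ vertices and arcs, which can be built in almost linear time [24].

We give the auxiliary vertices weight $0$. This does not change the optimum, since $H$ in (1) extends to them by taking the maximum over the sample points below, or $0$ if there are none. For a pixel matrix, the grid itself serves as the graph, and the hypotheses are the pictures cut out by $k$ non-crossing staircases. Theorem 4 gives

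**Corollary 7.** *For a pixel matrix with $N$ entries, or a sample of $N$ points in fixed dimension, a $k$-monotone hypothesis with minimum disagreement can be found in time $N^{1+o(1)}$ with high probability, for every $k$.*

Our second application concerns the cube $\{0,1\}^n$. From now on, inner products and norms refer to the uniform distribution on the cube, and $0<\varepsilon\le1/2$. Let

$$M=\bigl\{z:\ \bigl||z|-n/2\bigr|\le\sqrt{n\ln(2/\varepsilon)}\bigr\},$$

where $|z|$ is the Hamming weight. By Hoeffding's inequality, the complement of $M$ has measure at most $\varepsilon$. The height of $M$ is $h=\tilde O(\sqrt n)$. Every chain through a point is a subset of one of at most $n^h$ maximal chains of $M$ through that point. Hence $\Gamma\le(2n)^h$.

Given $p:\{0,1\}^n\to[0,1]$, we run LOCAL on $M$ with $\eta=\varepsilon$. We extend $(a,b)$ by $(0,0)$ below $M$ and by $(\lceil k/2\rceil,\lfloor k/2\rfloor)$ above $M$, and we extend $\varphi$ by $0$. The pair is then feasible on the whole cube, and every $k$-monotone $g$ satisfies

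$$\|a-b-p\|_1\le(1+\delta)^2\langle\varphi,p-g\rangle+3\varepsilon .\tag{3}$$

For $\varepsilon\le\delta\le1$ and $\log(1/\beta)\le\mathrm{poly}(n/\varepsilon)$, one evaluation takes time $2^{\tilde O(\sqrt n/\delta^2)}$.

We also need to round. For $f:\{0,1\}^n\to[0,1]$ and a random example $(z,y)$ with $y\in\{0,1\}$, let $\mathrm{err}(f)=\mathbf E|f(z)-y|$. This is an affine function of $f$. Let $Q=\lceil1/\varepsilon\rceil$. The average of $\lfloor a+\theta\rfloor$ over $\theta\in\{0,1/Q,\dots,(Q-1)/Q\}$ is $\lfloor Qa\rfloor/Q$, and likewise for $b$. So one of these $Q$ values satisfies
$$\mathrm{err}(g_\theta)\le\mathrm{err}(a-b)+\varepsilon .$$
By comparing the candidates on $\mathrm{poly}(n/\varepsilon)$ random examples, we find one with error at most $\mathrm{err}(a-b)+2\varepsilon$, except with probability $2^{-n-2}$.

Now let $p=c$ be a Boolean target, and take $\delta=\varepsilon$. The examples used for rounding are drawn from the seed, so all requests use the same $\theta$. By (3),
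$$\mathrm{err}(a-b)\le(1+\varepsilon)^2\mathrm{opt}_k+3\varepsilon\le\mathrm{opt}_k+6\varepsilon .$$
After rescaling $\varepsilon$, we arrive at our main result.

**Theorem 8.** *For all $n$, $k$ and $\varepsilon$, there is a local algorithm which, given query access to any $c:\{0,1\}^n\to\{0,1\}$, evaluates a function $g$ at any point in time $2^{\tilde O(\sqrt n/\varepsilon^2)}$. With probability at least $1-2^{-n}$, the function $g$ is $k$-monotone and $\Pr_z[g(z)\ne c(z)]\le\mathrm{opt}_k+\varepsilon$. The time bound does not depend on $k$.*

The error of $g$ is also at least $\mathrm{opt}_k$, and it can be estimated by sampling. Only the values $k\le n+1$ matter. Hence we can estimate the whole error curve, as required for model selection.

**Corollary 9.** *With membership queries, all values $\mathrm{opt}_1,\mathrm{opt}_2,\dots$ can be estimated to within $\varepsilon$, with high probability, in total time $2^{\tilde O(\sqrt n/\varepsilon^2)}$.*

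Our third application uses random examples only. The point $z$ is uniform, and the label $y$ has an arbitrary conditional distribution. With $w(z)=\mathbf E[2y-1\mid z]$, we have $\mathrm{err}(f)=\mathbf Ey-\langle w,f\rangle$.

We follow the plan of [21], which is to optimize over polynomials of low degree and let a local algorithm supply separating directions. Here the direction is the certificate $\varphi$. The required approximation is standard (see [6, 10]).

**Lemma 10.** *Let $d=\lceil(k\sqrt n/\varepsilon)\ln(2/\varepsilon)\rceil$. For every $k$-monotone $g$ there is a polynomial $q^*$ of degree at most $d$ with $\|q^*\|_2\le1$ and $\|q^*-g\|_1\le\varepsilon$.*

**Proof:** By (1), $g$ is the parity of $k$ monotone Boolean functions. Each has total influence at most $\sqrt n$, so $g$ has total influence at most $k\sqrt n$.

Let $z'$ arise from $z$ by flipping each bit with probability $\gamma/2$, where $\gamma=\varepsilon/(k\sqrt n)$. Put $\bar g(z)=\mathbf E[g(z')\mid z]$. Changing the bits one at a time shows that $\|g-\bar g\|_1\le(\gamma/2)k\sqrt n=\varepsilon/2$.

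Passing from $g$ to $\bar g$ multiplies the Fourier coefficients of degree $j$ by $(1-\gamma)^j$. Let $q^*$ be the part of $\bar g$ of degree at most $d$. Then $\|q^*\|_2\le1$ and $\|q^*-\bar g\|_2\le e^{-\gamma d}\le\varepsilon/2$. ■

```
q_1 ← 0;   R ← ⌈1/ε²⌉;
for t = 1 to R do
    p_t ← q_t truncated to [0,1];   ψ_t ← sign(q_t − p_t);   (* sign 0 = 0 *)
    let a_t, b_t, φ_t be given by LOCAL on p_t, with δ = 1 and a new seed;
    ũ_t ← estimate of the part of degree ≤ d of u_t = w − 4φ_t − 5ψ_t;
    q_{t+1} ← q_t + ε · ũ_t;
od;
(a,b) ← average of the pairs (a_t,b_t);
output the rounded function g_θ.
```

**Fig. 2.** The algorithm LEARN.

The learner is shown in Fig. 2. Each Fourier coefficient of $u_t$ is the mean of a quantity that is bounded by $10$ and can be computed from one example. With $\mathrm{poly}((n+1)^d,1/\varepsilon)$ new examples per round, we can therefore ensure that every $\tilde u_t$ has $L_2$-error at most $\varepsilon^2$, except with total probability $2^{-n-2}$. We allow the runs of LOCAL the same total failure probability.

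The polynomials $q_t$ are stored by their coefficients, so calls of LOCAL are never nested. The running time is thus $2^{\tilde O(k\sqrt n/\varepsilon)}$. The hypothesis is represented by the $q_t$, the seeds and $\theta$, and it can be evaluated within the same bound.

**Lemma 11.** *If no failure occurs, then $(a,b)$ is feasible and $\mathrm{err}(a-b)\le\mathrm{opt}_k+86\varepsilon$.*

**Proof:** An average of feasible pairs is feasible. Let $g$ be an optimal $k$-monotone function, let $q^*$ be as in Lemma 10, and put $f_t=a_t-b_t$.

Since $g$ has values in $[0,1]$, we have $\|q_t-p_t\|_1\le\langle\psi_t,q_t-g\rangle$. By (3) with $\delta=1$,

$$\begin{aligned}\|f_t-q_t\|_1&\le4\langle\varphi_t,p_t-g\rangle+\|q_t-p_t\|_1+3\varepsilon\\&\le4\langle\varphi_t,q_t-g\rangle+5\|q_t-p_t\|_1+3\varepsilon\\&\le\langle4\varphi_t+5\psi_t,\,q_t-g\rangle+3\varepsilon .\end{aligned}$$

As $|w|\le1$ and $|u_t|\le10$, it follows that

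$$\mathrm{err}(f_t)-\mathrm{opt}_k=\langle w,g-f_t\rangle\le\langle u_t,g-q_t\rangle+3\varepsilon\le\langle u_t,q^*-q_t\rangle+13\varepsilon .$$

We have $\|\tilde u_t\|_2\le11$, so $\|q^*-q_t\|_2\le1+11\varepsilon(R-1)\le12/\varepsilon$. Since $q^*-q_t$ has degree at most $d$, replacing $u_t$ by $\tilde u_t$ in the last inner product costs at most $12\varepsilon$. Moreover,

$$2\varepsilon\langle\tilde u_t,q^*-q_t\rangle\le\|q^*-q_t\|_2^2-\|q^*-q_{t+1}\|_2^2+121\varepsilon^2 .$$

Summing over $t$ shows that the average of $\langle\tilde u_t,q^*-q_t\rangle$ is at most $1/(2\varepsilon R)+121\varepsilon/2\le61\varepsilon$. Since $\mathrm{err}$ is affine, the lemma follows. ■

Rounding and rescaling $\varepsilon$, we obtain

**Theorem 12.** *From uniform examples with arbitrary labels, LEARN finds in time $2^{\tilde O(k\sqrt n/\varepsilon)}$ a hypothesis which, with probability at least $1-2^{-n}$, is $k$-monotone and has error at most $\mathrm{opt}_k+\varepsilon$.*

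For $\varepsilon$ below a constant, Black [5] showed that $2^{\Omega(\min\{k\sqrt n/\varepsilon,\,n\})}$ examples are necessary, even for improper learning without noise, and even for testing. So the exponent in Theorem 12 is optimal up to logarithmic factors whenever $k\sqrt n/\varepsilon\le n$. The same bound shows that membership queries are essential in Corollary 9.

In particular, the functions computable with $t$ negations are properly and agnostically learnable in time $2^{\tilde O(2^t\sqrt n/\varepsilon)}$. As in [20, 21], "properly" refers to the function computed by the hypothesis, and not to the form of its program.

## 5 A Lower Bound for the Local Scenario

For $k\ge h$, every Boolean function on $M$ is $k$-monotone, so the task of Theorem 8 can be solved with one query. We now show that for $k\le\sqrt n$ the exponent $\sqrt n$ cannot be improved.

We construct an input together with a chain. Seen from the lower part of the chain, the input looks like a $k$-monotone function that alternates early. Seen from the upper part, it looks like one that alternates late. An accurate algorithm has to copy both, and then it alternates too often. We use the random DNFs of Talagrand [25]. Hiding conflicting points from one another is familiar from lower bounds for local filters [2, 19].

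**Theorem 13.** *There is a constant $\varepsilon_0>0$ such that the following holds for all large $n$ and all $1\le k\le\sqrt n$. Suppose that, for every Boolean input, a local algorithm defines with probability at least $1-\varepsilon_0$ a $k$-monotone function of error at most $\mathrm{opt}_k+\varepsilon_0$. Then it makes $2^{\Omega(\sqrt n)}$ queries on some request.*

**Proof:** Suppose that the algorithm makes at most $J$ queries per request. We identify points with subsets of $\{1,\dots,n\}$. All implicit constants are absolute.

*The inputs.* Put $r=\lfloor\sqrt n/k\rfloor$, $s=kr$ and $m=\lfloor n/2\rfloor$. Then $\sqrt n/2\le s\le\sqrt n$. Divide each of the weight ranges $[m,m+s)$ and $[m+2s,m+3s)$ into $k$ consecutive *strips* of $r$ levels. We call these the lower and the upper strips.

Let $H_1(l)$ be $\lfloor(l-m)/r\rfloor+1$, truncated to $[0,k]$, and let $H_0(l)=H_1(l-2s-r)$. Then $H_0\le H_1$. Also, $H_1=i$ on the $i$-th lower strip, and $H_0=i-1$ on the $i$-th upper strip. For a Boolean function $\tau$, define

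$$c_\tau(z)=H_{\tau(z)}(|z|)\bmod2 .$$

This value depends on $\tau$ only if $m\le|z|<m+3s$. If $\tau$ is monotone, then $c_\tau$ is $k$-monotone by (1). On such an input, the algorithm disagrees with $c_\tau$ at a uniform point with probability at most $2\varepsilon_0$.

Choose $2^s$ independent uniform $s$-element sets, called *terms*. Let $\tau_0(z)=1$ if and only if $z$ contains a term. A point of weight $l\in[m,m+3s]$ contains a given random term with probability
$$\rho_l=\binom ls\Big/\binom ns=\Theta(2^{-s}).$$

Independently, choose a uniform maximal chain $z_0\subset z_1\subset\dots\subset z_n$. Put

$$A=z_s,\qquad S=z_{m+2s}\setminus z_{m+s},$$
$$D=\{z:\ |z\cap S|\ge s/2\ \text{ and }\ |z\,\triangle\,z_{m+s}|\le n/100\}.$$

Let $\tau_1$ arise from $\tau_0$ by adding the term $A$. Let $\tau^*$ equal $\tau_0$ on $D$ and $\tau_1$ elsewhere. The actual input is $c_{\tau^*}$.

For $i=1,\dots,k$, let $X_i$ and $Y_i$ be the points of the chain at uniformly random levels of the $i$-th lower and the $i$-th upper strip. Let $W$ count the requests $X_i$ whose answer differs from $c_{\tau_1}(X_i)$, together with the requests $Y_i$ whose answer differs from $c_{\tau_0}(Y_i)$. We bound $\mathbf EW$ from both sides.

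We use the following estimate twice. A uniform $s$-subset of a ground set has at least $s/2$ elements in a fixed subset of density at most $1/16$ with probability at most $2^s16^{-s/2}=2^{-s}$.

*The view from $X_i$.* Fix $X_i$, $A$, $\tau_0$ and the seed. This determines the queries made for the request $X_i$ on input $c_{\tau_1}$. The set $S$ is still a uniform $s$-subset of the complement of $X_i$, which has at least $n/3$ elements.

A query $z$ can lie in $D$ only if $|z\setminus X_i|\le n/50$, and then it does so with probability at most $2^{-s}$. Hence the runs on $c_{\tau_1}$ and $c_{\tau^*}$ coincide, except with probability $J2^{-s}$.

*The view from $Y_i$.* Fix $Y_i$, $\tau_0$ and the seed. This determines the queries made for the request $Y_i$ on input $c_{\tau_0}$. Each of $A$ and $S$ is a uniform $s$-subset of $Y_i$. A query $z$ distinguishes $c_{\tau_0}$ from $c_{\tau^*}$ only if $m\le|z|<m+3s$, $A\subseteq z$ and $z\notin D$. For $z$ in this weight range there are two cases.

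- If $|z\,\triangle\,Y_i|>n/200$, then $|Y_i\setminus z|\ge n/500$, since the weights differ by at most $3s$. So $A\subseteq z$ has probability at most $(1-1/500)^s$.
- Otherwise $|z\,\triangle\,z_{m+s}|\le n/100$. Then $z\notin D$ requires half of $S$ to lie in $Y_i\setminus z$, which has probability at most $2^{-s}$.

Hence the runs on $c_{\tau_0}$ and $c_{\tau^*}$ coincide, except with probability $J2^{-\Omega(s)}$.

*An upper bound on $\mathbf EW$.* Let $i$ be uniform in $\{1,\dots,k\}$. Every level in $[m,m+3s]$ has measure $\Omega(1/\sqrt n)$. Thus $X_i$ and $Y_i$ have densities $O(1)$ with respect to the uniform distribution. Since $Y_i$ is independent of $\tau_0$, the run on $c_{\tau_0}$ errs at $Y_i$ with probability $O(\varepsilon_0)$.

The point $X_i$ is not independent of $\tau_1$, because it contains $A$. List the $2^s+1$ terms of $\tau_1$ in random order. Compare the joint law of $X_i$ and this list with the law of a uniform point $z$ and independent uniform terms. The density vanishes outside the lower strips. On them it is at most

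$$O(1)\cdot\frac{Z}{(2^s+1)\rho_{|z|}},$$

where $Z$ is the number of terms contained in $z$. Under the reference law and given $z$, the variable $Z$ is binomial with mean $(2^s+1)\rho_{|z|}=\Theta(1)$. So the density has second moment $O(1)$. By the Cauchy–Schwarz inequality, the run on $c_{\tau_1}$ errs at $X_i$ with probability $O(\sqrt{\varepsilon_0})$. Altogether,

$$\mathbf EW\le k\bigl(O(\sqrt{\varepsilon_0})+J2^{-\Omega(s)}\bigr).\tag{4}$$

*A lower bound on $\mathbf EW$.* The event $\tau_0(z_{m+3s})=0$ has probability $(1-\rho_{m+3s})^{2^s}\ge\kappa$ for an absolute constant $\kappa>0$. On this event,
$$c_{\tau_1}(X_i)=i\bmod2,\qquad c_{\tau_0}(Y_i)=(i-1)\bmod2\qquad\text{for all } i.$$

Along the chain $X_1,\dots,X_k,Y_1,\dots,Y_k$, these values contain the pattern $1,0,1,\dots$ with length $2k$ for odd $k$ and $2k-1$ for even $k$. In both cases the length is at least $3k/2$. Each point with a differing answer can be deleted from the pattern together with its successor, if it has one. So the answers contain such a pattern of length at least $3k/2-2W$.

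If the output is $k$-monotone, this forces $W\ge k/4$. Therefore

$$\mathbf EW\ge(\kappa-\varepsilon_0)\,k/4 .$$

For sufficiently small $\varepsilon_0$, comparison with (4) gives $J\ge2^{\Omega(s)}=2^{\Omega(\sqrt n)}$. ■

Theorem 13 concerns the evaluation of a hypothesis. It gives no lower bound for merely estimating $\mathrm{opt}_k$. We also leave open whether the factor $\varepsilon^{-2}$ in Theorem 8 can be lowered to $\varepsilon^{-1}$ for all $k$.
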